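\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}
\newcommand{\yl}{\underline{y}}
\newcommand{\yh}{\overline{y}}
\newcommand{\Fb}{\overline{F}}
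\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Waste}{\mathrm{Waste}}

\title{{\Large\bf Screening and wasteful advertisements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers a good together with advertisements for which a third party pays~$k$. The buyer privately knows her value for the good and her nuisance from ads. Call an ad \emph{wasteful} if its nuisance exceeds~$k$. We ask whether a revenue-maximizing seller shows wasteful ads when value and nuisance are independent. The answer is known to be no when every ad is wasteful. When only some are, we show that it can be yes, even with a Myerson-regular value and under the McAfee--McMillan condition. It is no if the value has a log-concave density and the McAfee--McMillan condition, or a weaker convexity condition, holds among buyers with nuisance below~$k$. It is also no, for every bounded nuisance distribution, if the value is uniform or satisfies a flatness condition. In both cases, letting buyers remove ads at the price~$k$ costs the seller nothing. The results cover randomized mechanisms, and the proofs do not require solving for the optimal one.
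\end{abstract}

\section{Introduction}

A platform that sells both ad-supported and ad-free plans sets an implicit price for avoiding advertisements. Suppose this price exceeds what the advertiser pays. Then some users watch ads even though they would gladly reimburse the platform for dropping them. We call such ads \emph{wasteful}. A right to remove ads at the advertiser's price would eliminate them. We ask whether a platform has any reason to oppose that right.

We work in the model of \citet{Par26}. A buyer privately knows her value for a service (the \emph{good}) and her nuisance from ads (the \emph{bad}), and a third party pays the seller $k$ when the bad is allocated. If high-value buyers are more ad-averse, wasteful ads can be profitable because they damage the cheap plan for exactly those buyers. We remove this motive by taking value and nuisance to be independent. If in addition every buyer's nuisance exceeds $k$, the seller shows no ads \citep{Yang22}. Ad-supported plans, however, arise when some buyers have nuisance below $k$ and others above it. In that range a second motive for waste appears.

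\begin{example}\label{ex:intro}
\upshape
Let $k=2$. The value is $1$ or $4$, with probabilities $0.7$ and $0.3$. Independently, the nuisance is $0$, $2.5$ or $10$, with probabilities $0.45$, $0.1$ and $0.45$. The seller posts an ad-supported plan and an ad-free plan.

\emph{With waste.} Price the plans at $1$ and $4$. All buyers with nuisance $0$ take the ad-supported plan. High-value buyers with nuisance $10$ take the ad-free plan. High-value buyers with nuisance $2.5$ take the ad-supported plan, and their ads are wasteful. Revenue is
\[
0.45(3)+0.03(3)+0.135(4)=1.98.
\]

\emph{Without waste.} If the ad-supported plan costs at most $1$, the ad-free plan must cost at most $3.5$. Revenue is then at most $0.45(3)+0.55(1.05)=1.9275$. If the ad-supported plan costs more than $1$, low-value buyers reject it and revenue is at most $1.47$.
\end{example}

The seller in the example gives ad-tolerant buyers a discount in order to reach the low values among them. Buyers with nuisance just above $k$ take the discount too, and keeping them out is too expensive. Independence does not prevent this.

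The example compares only two-plan menus. Our results concern all incentive compatible mechanisms, for independent and bounded types, where the value has an absolutely continuous density. We say that \emph{waste is unprofitable} if every mechanism can be replaced by one that honors the right to remove ads and earns at least the original revenue \emph{plus} the surplus that the original destroyed through wasteful ads. We prove three results.

\begin{enumerate}[itemsep=0pt]
\item Waste is unprofitable if the value density is log-concave and the McAfee--McMillan (MM) condition holds among buyers with nuisance below $k$. MM can be replaced by a weaker convexity condition, which admits many thin-tailed distributions (Theorem~\ref{th:lc}).
\item Waste is unprofitable for \emph{every} nuisance distribution and every $k$ if the value is uniform on an interval. The same holds for a wider class of densities that we call flat (Theorem~\ref{th:flat}).
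\item Log-concavity in the first result cannot be replaced by Myerson regularity. For some product density with a regular value that satisfies MM everywhere, every optimal mechanism shows wasteful ads (Theorem~\ref{th:waste}).
\end{enumerate}

\paragraph{Contribution.}
Earlier conditions for the absence of costly screening require the instrument to be costly for every type. Here the instrument creates surplus for some types and destroys it for others, so the problem remains two-dimensional. We show that independence is then no longer sufficient, and we give conditions that restore the conclusion. These conditions do not presume any form for the optimal mechanism.

The method is to start from an arbitrary menu and edit it. Apart from one step, each edit weakly raises revenue \emph{conditional on every nuisance level} below $k$. This is why Theorem~\ref{th:flat} needs no assumption on the nuisance distribution, and why Theorem~\ref{th:lc} uses its assumption only once.

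\subsection{Related Literature}

\citet{Par26} introduces the model. Using the duality theory of \citet{DDT17}, that paper gives necessary conditions and sufficient conditions for three posted-price mechanisms to be optimal. Its December 2026 version shows that, under independence, MM and regularity, a posted price for the good alone is optimal exactly when no buyer's nuisance is below $k$. It also has a uniform example in which none of the three mechanisms is optimal. Both of our positive theorems apply to that example.

The closest result to ours is due to \citet{Yang22}, who shows that an instrument that destroys surplus for all types is not used when preferences over the productive and costly components are positively correlated. \citet{HH21} obtain a related result for pure bundling. Yang's framework allows far more general preferences and dependence than ours, but it does not cover an instrument whose surplus changes sign. \citet{RS02} study quality pricing with an independent outside option and find, under distributional conditions that include log-concavity, that quality is distorted only downward. Their outside option resembles our value for the good, but their seller cannot ration participation.

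After subtracting costs from values, our model is a two-good monopoly problem in which the second value can be negative. Absence of waste is then the \emph{exclusion} property of \citet{AY76}: nobody consumes a good that she values below its cost. Such properties cannot be taken for granted with two goods, as the examples of \citet{HR15} show. Recent structural results, such as \citet{Thi26}, concern nonnegative values. \citet{HJY25} show that, with independent values, separate sales are optimal if any part of a bundle can be returned for an additive refund. Our right applies to one item only and leaves room for bundle discounts.

Two ideas in our proofs come from earlier work. Lemma~\ref{lem:tilt} adapts the argument of \citet{Pav11} that allocations can be pushed to the boundary under the condition of \citet{MM88}. Following utility along rays goes back to \citet{Arm96}. Our rays start from a point on the line where ads just break even, instead of from the origin.

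Whether media carry too much advertising is the question of \citet{AC05}. In the screening model of \citet{IJK26}, a single type governs both value and nuisance, and the platform has an excessive incentive to show ads because they lower information rents. This is related to the damaged-goods motive of \citet{DM96}, which independence removes.

\medskip
Section~\ref{sec:model} sets up the model and a relaxed problem. Section~\ref{sec:results} states the results and sketches the arguments. Section~\ref{sec:disc} discusses the assumptions, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\section{A Screening Model with Wasteful Ads}\label{sec:model}

The buyer has type $x=(x_1,x_2)$ in a compact rectangle $X\subset\R_+\times\R_-$. An allocation $a\in[0,1]^2$ of the good and the bad at price $p$ gives her utility $x\cdot a-p$. It gives the seller $p+ka_2$, where $k\ge0$. A \emph{mechanism} is a measurable pair $q:X\to[0,1]^2$, $t:X\to\R$ that is incentive compatible and individually rational. Its revenue is $\Rev(q,t)=\E[t(x)+kq_2(x)]$.

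\begin{defn}[Waste]
The waste of a mechanism is $\Waste(q,t)=\E\big[(|x_2|-k)_+\,q_2(x)\big]$.
\end{defn}

\begin{defn}[Buyout-Proofness]
A mechanism is buyout-proof if, for all $x,x'\in X$ and all $e\in[0,q_2(x')]$,
\[
x\cdot q(x)-t(x)\;\ge\;x_1q_1(x')+x_2\big(q_2(x')-e\big)-t(x')-ke.
\]
\end{defn}

In words, no buyer gains by selecting any plan and paying the advertiser's price to remove some of its ads. Taking $x'=x$ shows that a buyout-proof mechanism has no waste.

\begin{defn}[Unprofitable Waste]
Waste is unprofitable if, for every mechanism $(q,t)$, some buyout-proof mechanism earns at least $\Rev(q,t)+\Waste(q,t)$.
\end{defn}

We change coordinates to
\[
v:=x_1,\qquad y:=x_2+k,\qquad z:=(v,y).
\]
Thus $y$ is the surplus created by an ad. The \emph{gross price} of a plan is $r:=p+ka_2$. The seller receives $r$, and the buyer's utility is $a\cdot z-r$.

\medskip
\noindent{\bf Standing assumptions.} The variables $v$ and $y$ are independent. The value $v$ has distribution $F$ on $V=[\vl,\vh]$. Its density $f$ is absolutely continuous on $V$ and positive in the interior. The surplus $y$ has an arbitrary distribution $G$ on $[\yl,\yh]$.

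\medskip
We write $\Fb=1-F$, $h=f/\Fb$ and $R(p)=p\Fb(p)$. In all cases below $R$ has a unique maximizer on $V$, the \emph{monopoly price} $p^*$.

\subsection{A Relaxed Problem}

An \emph{offer} is a pair $(a,r)\in[0,1]^2\times\R$. It is \emph{ad-free} if $a_2=0$. A \emph{menu} is a compact set $\M$ of offers containing the default $((0,0),0)$. Its utility is
\[
u(z)=\max_{(a,r)\in\M}\,(a\cdot z-r),\qquad z\in\R^2.
\]
The menu of a mechanism is the closure of the offers it uses, together with the default. Utilities of menus belong to the set $\U$ of nonnegative convex functions on $\R^2$ with subgradients in $[0,1]^2$. Conversely, any $u\in\U$ with a measurable selection of subgradients defines a mechanism \citep{Roc87}.

For a Lipschitz function $w$ on $V$, let $\rho(w):=\int_V(vw'-w)f\,dv$. This is the revenue from selling the good alone when the buyer's utility is $w$. Integration by parts gives
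\begin{align}
\rho(w)&=-w(\vl)-\int_V R'\,w'\,dv \label{eq:rho1}\\
&=\vh f(\vh)\,w(\vh)-\vl f(\vl)\,w(\vl)+\int_V R''\,w\,dv. \label{eq:rho2}
\end{align}
For $u\in\U$ and $y>0$, the revenue conditional on $y$, with ties broken for the seller, is
\[
\Pi_u(y):=\rho\big(u(\cdot,y)\big)+y\int_V\partial_2^+u(v,y)\,f(v)\,dv,
\]
where $\partial_2^+$ is the right derivative in $y$.

Call $(u,w)$ \emph{admissible} if $u$ is the utility of a menu, $w$ is the utility of a menu of ad-free offers, and $w\le u(\cdot,0)$ on $V$. Define
\[
J(u,w):=\int_{y>0}\Pi_u(y)\,dG(y)+G(0)\,\rho(w),\qquad J_0(u):=J\big(u,u(\cdot,0)\big).
\]
The objective $J$ describes a seller who can bar buyers with $y\le0$ from the menu meant for the others, and can offer them $w$ instead.

\begin{lemma}\label{lem:relax}
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If the menu of a mechanism $(q,t)$ has utility $u$, there is an admissible pair $(u,w)$ with $\Rev(q,t)+\Waste(q,t)\le J(u,w)$.
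\item For every $u\in\U$, some buyout-proof mechanism earns $J_0(u)$.
\end{enumerate}
\end{lemma}

To show that waste is unprofitable, it therefore suffices to find, for each admissible $(u,w)$, some $\hat u\in\U$ with $J_0(\hat u)\ge J(u,w)$. If $G(0)=0$, take $\hat u=u$. If $G(0)=1$, take $\hat u=w$; this is the case covered by \citet{Yang22}. The difficulty lies in the range $0<G(0)<1$.

\section{Results}\label{sec:results}

\subsection{Log-Concave Values}

We begin with a class of menus for which no assumption on $G$ is needed.

\begin{defn}[Tiered Menu]
A menu is tiered if all of its allocations lie in
\[
\Sigma:=\{a\in[0,1]^2:\ a_2=0\ \text{ or }\ a_1=1\ \text{ or }\ a_2=1\}.
\]
\end{defn}

A tiered menu may be infinite. The only restriction is that a partial ad load must come with full access to the good. Every deterministic menu is tiered.

\begin{prop}\label{prop:tiered}
Suppose $f$ is log-concave, and let $G$ be arbitrary. If $(u,w)$ is admissible and $u$ is the utility of a tiered menu, then some tiered menu has utility $\hat u$ with $J_0(\hat u)\ge J(u,w)$.
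\end{prop}

\noindent\emph{Proof Sketch.}
We make three edits. First, we add the bundle $(1,1)$ at a price that attracts only values above $p^*$. After this, no buyer with such a value combines ads with partial access. Second, we raise every gross price to at least $p^*a_1$. The monotone hazard rate implies that this raises revenue at every $y>0$. Third, if $w$ still earns more than $u(\cdot,0)$, we replace the ad-free offers by those of $w$. Log-concavity makes $R$ concave and then convex, and this implies that the replacement also helps at every $y>0$. See Appendix~\ref{app:tiered}.

\medskip
We next give a condition under which tiered menus lose nothing. Suppose that $\yh>0$, and that the restriction of $G$ to $(0,\yh]$ has a density $g$ that is absolutely continuous on $[0,\yh]$. On $X_+:=V\times[0,\yh]$, put
\[
m(v,y):=3f(v)g(y)+vf'(v)g(y)+yf(v)g'(y).
\]
The MM condition, in the form used by \citet{Par26}, requires this expression to be nonnegative on the whole type space. We need less, and only on $X_+$.

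\begin{defn}[Convex MM]
The distribution satisfies convex MM if $g$ exists as above and there is a nonempty closed convex set $N\subseteq X_+$ such that:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $m\ge0$ almost everywhere on $N$, and $m\le0$ almost everywhere on $X_+\setminus N$;
\item if $(v,y)\in N$ and $\vl\le v'\le v$, then $(v',y)\in N$;
\item either $\vl=0$, or $N$ contains the left edge $\{\vl\}\times[0,\yh]$.
\end{enumerate}
\end{defn}

If MM holds on $X_+$, then convex MM holds with $N=X_+$.

\begin{lemma}\label{lem:tilt}
Under convex MM, for every admissible $(u,w)$ there is a tiered menu with utility $\hat u$ such that $(\hat u,w)$ is admissible and $J(\hat u,w)\ge J(u,w)$.
\end{lemma}

\noindent\emph{Proof Sketch.}
For each type outside $N$ or on its boundary, tilt her offer away from $N$ until its allocation reaches $\Sigma$. The resulting menu lowers utility on $N$, where rents reduce revenue. It raises utility elsewhere, where rents increase revenue. See Appendix~\ref{app:tilt}.

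\medskip
Applying Lemma~\ref{lem:relax}(i), Lemma~\ref{lem:tilt}, Proposition~\ref{prop:tiered} and Lemma~\ref{lem:relax}(ii), in that order, proves our first theorem.

\begin{theorem}\label{th:lc}
Suppose value and nuisance are independent, $f$ is log-concave, and convex MM holds. Then waste is unprofitable.
\end{theorem}

\begin{example}
\upshape
Let the value be exponential, half-normal, gamma or Weibull (with shape at least one), truncated to $[0,\vh]$. Then $f$ is log-concave, and $vf'/f=c_0-c_1v^{s}$ with $c_1>0$ and $s\ge1$. This function is concave and decreasing.

Let the nuisance $d=|x_2|$ have a density $\gamma$ that is uniform, exponential, normal or gamma (with shape at least one), truncated to a compact interval. If $k$ is interior to that interval, then $yg'/g=(d-k)\gamma'(d)/\gamma(d)$ is concave in each case. So we may take for $N$ the closure of $\{3+vf'/f+yg'/g\ge0\}$. For all other $k$ we have $G(0)\in\{0,1\}$.

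Waste is therefore unprofitable for every such pair of distributions and every $k$. MM itself fails when $\vh$ is large.
\end{example}

\subsection{Uniform and Flat Values}

For a narrower range of value distributions, the condition on $G$ can be dropped entirely.

\begin{defn}[Flat Density]
The density $f$ is flat if:
\begin{enumerate}[label=\textup{(F\arabic*)},itemsep=0pt]
\item $f+\vh f'\ge0$ almost everywhere on $V$;
\item either $p^*=\vl$, or $(\vh-v)h(v)\le(\vh-p^*)h(p^*)$ for all $v\in[p^*,\vh)$.
\end{enumerate}
\end{defn}

Condition (F1) makes $R$ strictly concave, so $p^*$ is unique. Every uniform density is flat, since $(\vh-v)h(v)=1$. So is every truncated exponential density with rate at most $1/\vh$, and every nondecreasing density with $\vl f(\vl)\ge1$.

\begin{theorem}\label{th:flat}
Suppose value and nuisance are independent and $f$ is flat. Then waste is unprofitable for every $k$ and every bounded nuisance distribution.
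\end{theorem}

\noindent\emph{Proof Sketch.}
We can no longer restrict attention to tiered menus, so we transform $u$ directly. Concavity of $R$ gives a posted price $p\ge p^*$ that earns at least $\rho(w)$. We pull the graph of $u$ down to zero at the point $z_0=(p,0)$:
\begin{equation}\label{eq:cone}
\hat u(z):=\inf_{\lambda\ge1}\ \frac{u\big(z_0+\lambda(z-z_0)\big)}{\lambda}.
\end{equation}
Buyers with $y\le0$ then face the posted price $p$. The rent $u-\hat u$ taken from the other buyers is convex and nonincreasing along each ray from $z_0$. Under (F1), removing it raises revenue at each $y$, except for one boundary term at $v=\vh$. Under (F2), the gains along the rays that reach this boundary cover that term. See Appendix~\ref{app:flat}.

\subsection{Optimal Waste with Regular Values}

The force in Example~\ref{ex:intro} can survive when the density is smooth and the mechanism is unrestricted.

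\begin{theorem}\label{th:waste}
There are a payment $k$ and a positive, continuously differentiable product density on a rectangle $X\subset\R_+\times\R_-$ such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item MM holds on all of $X$;
\item the virtual value $v-1/h(v)$ is strictly increasing, and $R$ is strictly concave;
\item optimal mechanisms exist, and each of them has strictly positive waste.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
Take $f\propto(1+v)^{-2}$ on a long interval. The monopoly price is then very high, although most values are low. The seller can reach the low values among ad-tolerant buyers with a cheap bundle. We show that she does so even under the buyout right, which then forces her to sell to ad-averse buyers below the monopoly price. If most of those buyers dislike ads strongly, attaching a small ad load to the cheap offers excludes them and restores the higher price. See Appendix~\ref{app:waste}.

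\subsection{Economic Interpretation}

\begin{cor}
Under the assumptions of Theorem~\ref{th:lc} or Theorem~\ref{th:flat}:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item In every optimal mechanism, almost no buyer with $|x_2|>k$ receives ads.
\item Requiring buyout-proofness does not lower the optimal revenue.
\item The optimal revenue depends on the nuisance only through the law of $\min\{|x_2|,k\}$.
\item Suppose that $G$ puts mass on $(-\varepsilon,0)$ for every $\varepsilon>0$, and that it is optimal to post the good alone at $p_g\le\vh$ and the good with ads at $p_{sb}$. Then $p_g\le p_{sb}+k$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow from the definition of unprofitable waste. The proofs of the theorems show that the optimal revenue is $\sup_{u\in\U}J_0(u)$. This depends on $G$ only through the law of $y_+$, which gives (iii). If (iv) failed, buyers with $v$ near $\vh$ and $y$ slightly below zero would strictly prefer the plan with ads, contradicting (i).
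\end{proof}

By part (iii), the seller needs to know how many buyers dislike ads by more than $k$, but not by how much. By part (iv), an ad-supported subscriber brings in at least as much as an ad-free one. In the environment of Theorem~\ref{th:waste}, by contrast, the buyout right strictly lowers revenue.

\section{Discussion}\label{sec:disc}

\subsection{The Role of the Hazard Rate}

Suppose the seller observed $y>0$ and sold only the bundle. She would choose the gross price $r$ to maximize $r\Fb(r-y)$, and an interior solution satisfies $r=1/h(r-y)$. With an increasing hazard rate, this gross price is at least $p^*$. Ad-tolerant buyers then receive no discount that an ad-averse buyer would want to capture.

With a decreasing hazard rate the inequality can reverse, and Myerson regularity does not exclude this. The value in Theorem~\ref{th:waste} has a decreasing hazard rate below $p^*$. This calculation is only a guide, since it ignores lotteries and incentive constraints across nuisance levels.

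\subsection{Scope and Limitations}

Our conditions are sufficient, and we do not claim that they are necessary. In particular, we do not know whether log-concavity of $f$ alone makes waste unprofitable for every $G$. By Proposition~\ref{prop:tiered}, a counterexample would need an offer with a partial ad load and less than full access.

We use the feasible set of \citet{Par26}, which permits negative prices and ads without access to the good. Our improved mechanisms may use both. We also rely on independence and on a third-party payment that does not vary with the type.

\section{Conclusion}\label{sec:conc}

When ads create surplus for some buyers and destroy it for others, independence of value and nuisance does not stop a seller from showing wasteful ads. A log-concave value density together with convex MM does stop her, and so does a flat value density with any bounded nuisance distribution. In those environments, a right to remove ads at the advertiser's price costs the seller nothing, whatever form the optimal mechanism takes.

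\appendix

\section{Appendix: Omitted Proofs}

We use two elementary facts.

\emph{Right-continuity.} For $u\in\U$, the function $\Pi_u$ is right-continuous. Its first term is continuous by \eqref{eq:rho2}. The integral in its second term is the right derivative of the convex function $y\mapsto\int u(v,y)f(v)\,dv$. Hence an inequality $\Pi_{\hat u}\ge\Pi_u$ that holds for almost every $y>0$ holds for every $y>0$. This takes care of atoms in $G$.

\emph{Random prices.} If $w$ is convex on $V$ with slopes in $[0,1]$, then $w'$ agrees almost everywhere with the distribution function of a random variable $\xi\in V$. By \eqref{eq:rho1} and $R(\vh)=0$,
\begin{equation}\label{eq:random}
w(v)=w(\vl)+\E(v-\xi)_+,\qquad \rho(w)=-w(\vl)+\E R(\xi).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:relax}}

(i) Type $z$ pays the gross price $z\cdot q-u(z)$, and her allocation $q$ is a subgradient of $u$ at $z$. For each $y$, we thus have $q_1=\partial_1u$ for almost every $v$, and $q_2\le\partial_2^+u$. Revenue conditional on $y$ is therefore
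\[
\rho\big(u(\cdot,y)\big)+y\int_Vq_2f\,dv.
\]
For $y>0$ this is at most $\Pi_u(y)$. For $y\le0$, the second term is minus the conditional waste.

Let $y_0$ maximize the continuous function $\rho(u(\cdot,y))$ over $[\min\{\yl,0\},0]$, and set $w:=u(\cdot,y_0)$. Then $w\le u(\cdot,0)$. Moreover, $w$ is the utility of the ad-free menu obtained by replacing each offer $(a,r)$ with $((a_1,0),\,r-a_2y_0)$. Integrating over $y$ gives the claim.

(ii) Let $u^+(v,y):=u(v,y_+)=\max\{u(v,y),u(v,0)\}$, which lies in $\U$. Give a type with $y>0$ the subgradient of $u$ with the largest second coordinate, breaking ties by the largest first coordinate. Give a type with $y\le0$ the allocation $(\partial_1^+u(v,0),0)$. In both cases the allocation $q$ is a subgradient of $u^+$. With gross prices $z\cdot q-u^+(z)$, we obtain a mechanism with revenue $J_0(u)$.

Removing ads at the price $k$ lowers $a_2$ and leaves the gross price unchanged. For any offer $(a,r)$ of this mechanism and any $a_2'\in[0,a_2]$,
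\[
a_1v+a_2'y-r\;\le\;a_1v+a_2y_+-r\;\le\;u^+(v,y_+)\;=\;u^+(v,y).
\]
So the mechanism is buyout-proof. \hfill$\blacksquare$

\subsection{Proofs for Log-Concave Values}

\subsubsection{Proof of Proposition~\ref{prop:tiered}}\label{app:tiered}

A log-concave density has a nondecreasing hazard rate \citep{BB05}. Since $R'=\Fb(1-vh)$, the maximizer $p^*\in[\vl,\vh)$ is unique. It satisfies $p^*h(p^*)\ge1$, with equality if $p^*>\vl$. Put
\[
H:=\Fb-p^*f=\Fb\,(1-p^*h).
\]
We have the following properties.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item On $[p^*,\vh]$, both $R'\le0$ and $H\le0$.
\item If $p^*>\vl$, then $H(p^*)=0$ and $H$ is nonincreasing on $[\vl,p^*]$. Indeed, there it is a product of two nonnegative nonincreasing functions.
\item There is $\hat v\in V$ such that $R''\le0$ almost everywhere below $\hat v$ and $R''\ge0$ almost everywhere above it. Indeed, $R''=-f\,(2+vf'/f)$ is negative where $f'\ge0$. On the remaining upper interval, $vf'/f$ is nonincreasing.
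\end{enumerate}

Let $\M$ be the tiered menu with utility $u$, and $\A$ the ad-free menu with utility $w$. Adding $\A$ to $\M$ does not change $u$ on $V\times[0,\infty)$, so assume $\A\subseteq\M$. Set $z_0:=(p^*,0)$, and define the \emph{markup} of an offer by $\tau:=r-p^*a_1$. An offer gives type $z$ the utility $a\cdot(z-z_0)-\tau$. After each step we reuse the names $\M,\A,u,w$ for the edited objects.

\medskip
\noindent{\bf Step 1: Adding the bundle.}
Fix $Y>\max\{\yh,0\}$, and add to $\M$ the offer $((1,1),P)$ with $P:=p^*+Y-u(p^*,Y)$. Utility rises by
\[
D(v,y)=\big(v+y-P-u(v,y)\big)_+.
\]
This function is nondecreasing in both coordinates and vanishes at $(p^*,Y)$. So it vanishes whenever $v\le p^*$ and $y\le Y$. For $0<y<Y$, by \eqref{eq:rho1} and (L1), $\Pi_u(y)$ changes by
\[
-\int_{p^*}^{\vh}R'\,\partial_1D\,dv+y\int_V\partial_2^+D\,f\,dv\;\ge\;0.
\]
Every offer with $a_2=1$ satisfies $Y-\tau\le u(p^*,Y)$, that is, $\tau\ge P-p^*$. Hence:
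\begin{enumerate}
\item[(B)] Among the offers in $\M$ with $a_2=1$, one with $a=(1,1)$ has the lowest markup.
\end{enumerate}
Types with $v\ge p^*$ weakly prefer that offer to every offer with $a_2=1$ and $a_1<1$. The preference is strict if $v>p^*$.

\medskip
\noindent{\bf Step 2: Removing negative markups.}
Replace each markup $\tau$ by $\tau_+$, in both $\M$ and $\A$. This preserves (B) and the inclusion $\A\subseteq\M$. Let $\tilde u$ be the new utility and $\delta:=u-\tilde u\ge0$. Consider a type $z$ with $y>0$ at which both functions are differentiable, with gradients $a$ and $\tilde a$. We claim that
\begin{equation}\label{eq:two}
(z-z_0)\cdot\nabla\delta(z)\le0,\qquad\text{and}\qquad\partial_1\delta(z)\le0\ \text{ if }v>p^*.
\end{equation}
If her original choice had $\tau\ge0$, it remains optimal, so $\tilde a=a$. Otherwise it now has markup zero, while her new choice has a nonnegative markup. Hence $\tilde a\cdot(z-z_0)\ge a\cdot(z-z_0)$. This proves the first inequality.

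For the second, suppose $v>p^*$ and $\tilde a_1<a_1$. The first inequality forces $\tilde a_2>a_2\ge0$. Since $\tilde a\in\Sigma$ and $\tilde a_1<1$, we get $\tilde a_2=1$. This contradicts (B).

Now use \eqref{eq:rho1} and $-R'=(v-p^*)f-H$. For almost every $y>0$,
\[
\Pi_u(y)-\Pi_{\tilde u}(y)=\int_V\big[(z-z_0)\cdot\nabla\delta\big]f\,dv-\int_VH\,\partial_1\delta\,dv-\delta(\vl,y).
\]
The first integral is nonpositive by \eqref{eq:two}. On $[p^*,\vh]$ we have $H\,\partial_1\delta\ge0$, by (L1) and \eqref{eq:two}. If $p^*>\vl$, then (L2) and $H(\vl)\le1$ give
\[
-\int_{\vl}^{p^*}H\,\partial_1\delta\,dv=H(\vl)\,\delta(\vl,y)+\int_{\vl}^{p^*}H'\,\delta\,dv\;\le\;\delta(\vl,y).
\]
Thus $\Pi_{\tilde u}\ge\Pi_u$ almost everywhere, and so everywhere on $(0,\infty)$.

The same argument applies to the menu $\A$. There (B) is not needed, because $\tilde a_2>a_2$ is impossible. So $\rho(w)$ does not fall either.

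\medskip
\noindent{\bf Step 3: Replacing the ad-free offers.}
Let $\alpha:=u(\cdot,0)$. All markups are now nonnegative, so $\alpha=w=0$ for $v\le p^*$. Let $L_y(v)=v+b(y)$ be the highest utility from offers in $\M$ with $a_1=1$. The function $b$ is nondecreasing, and $b(0)\le-p^*$. Since $\M$ is tiered and satisfies (B),
\[
u(v,y)=\max\{\alpha(v),L_y(v)\}\qquad\text{for }v\ge p^*,\ y\ge0.
\]

Add the offer $((1,0),-b(0))$ to $\A$. This raises $w$ by $(L_0-w)_+$, which is nondecreasing and vanishes for $v\le p^*$. By \eqref{eq:rho1} and (L1), $\rho(w)$ does not fall. We now have $L_0\le w\le\alpha$. If $\rho(\alpha)\ge\rho(w)$, then $J_0(u)\ge J(u,w)$ and we are done. Assume from now on that $\rho(\alpha)<\rho(w)$.

Delete from $\M$ all offers with $a_2=0$ and $a_1<1$, and then add $\A$. The result is a tiered menu; call its utility $\hat u$. For $v\le p^*$, ad-free offers give utility at most zero, so $\hat u=u$. For $v\ge p^*$ and $y\ge0$, we have $\hat u=\max\{w,L_y\}$. Therefore $\hat u(\cdot,0)=w$, and on $V\times[0,\infty)$,
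\[
\delta:=u-\hat u=\big(\alpha-\max\{w,L_y\}\big)_+.
\]
This is nonincreasing in $y$, so $\Pi_u(y)-\Pi_{\hat u}(y)\le\rho(\delta(\cdot,y))$.

Fix $y>0$. We can write $\delta(\cdot,y)=\theta\,(\alpha-w)$, where
\[
\theta:=1\ \text{ if }L_y\le w,\qquad
\theta:=\frac{(\alpha-L_y)_+}{(\alpha-L_y)_++(L_y-w)}\ \text{ if }L_y>w.
\]
The slopes of $\alpha$ and $w$ are at most one. So $\alpha-L_y$ is nonincreasing in $v$ and $L_y-w$ is nondecreasing. Hence $\theta$ is nonincreasing, with values in $[0,1]$.

Let $\sigma$ be the signed measure with density $R''$ on $V$ and an atom of size $\vh f(\vh)$ at $\vh$. By \eqref{eq:rho2}, $\rho$ is integration against $\sigma$ for functions that vanish at $\vl$. By (L3), $\sigma$ is nonpositive on $[\vl,\hat v)$ and nonnegative on $[\hat v,\vh]$. Consequently,
\[
\rho\big(\delta(\cdot,y)\big)=\int\theta\,(\alpha-w)\,d\sigma\;\le\;\theta(\hat v)\int(\alpha-w)\,d\sigma=\theta(\hat v)\big(\rho(\alpha)-\rho(w)\big)\;\le\;0.
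\]
So $\Pi_{\hat u}\ge\Pi_u$ and $\hat u(\cdot,0)=w$, which gives $J_0(\hat u)\ge J(u,w)$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

By \eqref{eq:rho2} and integration by parts in $y$,
\begin{align}
\int_{y>0}\Pi_u\,dG={}&\vh f(\vh)\int_0^{\yh}u(\vh,y)g(y)\,dy+\yh g(\yh)\int_Vu(v,\yh)f(v)\,dv\notag\\
&-\vl f(\vl)\int_0^{\yh}u(\vl,y)g(y)\,dy-\int_{X_+}u\,m\,dv\,dy.\label{eq:mu}
\end{align}
Consider the tiered menu that contains the default and offers each $a\in\Sigma$ at the gross price
\[
r(a):=\max_{z'\in N}\big(a\cdot z'-u(z')\big).
\]
Its utility $\hat u$ satisfies $\hat u\le u$ on $N$.

Let $C:=N+\big((-\infty,0]\times\{0\}\big)$. This set is closed and convex, and $C\cap X_+=N$ by (b). We claim that $\hat u(z)\ge u(z)$ at every $z\in X_+$ outside the interior of $C$. For such $z$, there is a vector $n\ne0$ with $n\cdot(z'-z)\le0$ for all $z'\in C$. Since $C$ is unbounded to the left, $n_1\ge0$.

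Take a subgradient $a$ of $u$ at $z$. Let $\hat a=a+\lambda n$, where $\lambda\ge0$ is the largest number for which $\hat a\in[0,1]^2$. Because $n_1\ge0$, the constraint that prevents a further increase in $\lambda$ is not $\hat a_1\ge0$. So $\hat a\in\Sigma$. For all $z'\in N$,
\[
u(z')\;\ge\;u(z)+a\cdot(z'-z)\;\ge\;u(z)+\hat a\cdot(z'-z).
\]
Thus $r(\hat a)\le\hat a\cdot z-u(z)$, which proves the claim.

It follows that $\hat u\ge u$ on $X_+\setminus N$ and on the right, top and bottom edges of $X_+$. The inequality on the bottom edge shows that $(\hat u,w)$ is admissible. By (a) and (c), each of the four terms in \eqref{eq:mu} weakly increases when $\hat u$ replaces $u$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:flat}}\label{app:flat}

By (F1), $f+pf'\ge0$ almost everywhere for all $p\in[0,\vh]$. In particular $R''=-(2f+vf')\le-f$, so $R$ is strictly concave. Let $(u,w)$ be admissible, and put
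\[
p_0:=\vh-u(\vh,0),\qquad p:=\max\{p_0,p^*\}.
\]
The random price in \eqref{eq:random} has mean $\E\xi=\vh-w(\vh)+w(\vl)\ge p_0$. Hence
\[
\rho(w)\le R(\E\xi)\le R(p).
\]
By Lemma~\ref{lem:relax}, it suffices to construct $\hat u\in\U$ with $\hat u(v,0)=(v-p)_+$ and $\Pi_{\hat u}\ge\Pi_u$.

\medskip
\noindent{\bf Step 1: Normalizations.}
If $p_0<\vl$, then $u\ge\vl-p_0$ on $V\times[0,\infty)$. Replacing $u$ by $(u-\vl+p_0)_+$ then raises $\Pi_u$, makes $p_0=\vl$, and leaves $p$ unchanged. So we may assume $p_0\ge\vl$. Thus either $p=p_0$, or $p=p^*>\vl$.

Next let $b(y):=u(\vh,y)-\vh$, and replace $u$ by $\max\{u(v,y),\,v+b(y)\}$. This does not change $u$ for $v\le\vh$. For $v\ge\vh$ it gives $u(v,y)=v+b(y)$. Note that $b$ is convex and $b(0)=-p_0$.

\medskip
\noindent{\bf Step 2: The transformation.}
Define $\hat u$ by \eqref{eq:cone} with $z_0=(p,0)$. Each function in the infimum is nonnegative, and is nondecreasing and $1$-Lipschitz in each coordinate. The same is therefore true of $\hat u$. The expression in \eqref{eq:cone} is jointly convex in $(z,1/\lambda)$, being the perspective of a convex function. So $\hat u$ is convex, and $\hat u\in\U$.

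We have $\hat u(z_0)=0$, which gives $\hat u(v,0)\le(v-p)_+$. Also $u(v,0)\ge v-p_0\ge v-p$ for all $v\in\R$, and this bound passes to $\hat u$. Hence $\hat u(v,0)=(v-p)_+$.

We need a one-dimensional observation.
\begin{enumerate}
\item[(R)] Let $\varphi$ be convex and Lipschitz on $[0,\infty)$, with $\varphi(0)\ge0$. Then the function $d(s):=\varphi(s)-\inf_{\lambda\ge1}\varphi(\lambda s)/\lambda$ is nonnegative, nonincreasing and convex.
\end{enumerate}
To see this, note that $s\varphi'(s)-\varphi(s)$ is nondecreasing. So $\varphi(s)/s$ is nonincreasing up to some $s_0\in[0,\infty]$ and nondecreasing afterwards. Let $c$ be its infimum. Then $d(s)=\varphi(s)-cs$ for $s<s_0$, and $d(s)=0$ for $s\ge s_0$. If $s_0$ is finite, the first piece is convex, nonnegative and tends to zero at $s_0$, so it is nonincreasing. If $s_0=\infty$, then $c=\lim_{s\to\infty}\varphi'(s)$, and again $d$ is nonincreasing. In both cases $d$ is convex.

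\medskip
\noindent{\bf Step 3: The change in revenue.}
Let $\delta:=u-\hat u$. By (R), for every $z$ the function $d_z(s):=\delta(z_0+s(z-z_0))$ is nonnegative, nonincreasing and convex. At points of differentiability, define
\[
I(z):=\delta(z)-(z-z_0)\cdot\nabla\delta(z)=d_z(1)-d_z'(1)\;\ge\;\delta(z).
\]
For $v\ge\vh$ and $y\ge0$, Step 1 gives
\[
\delta(v,y)=\beta(y):=p+b(y)-\inf_{\lambda\ge1}\frac{p+b(\lambda y)}{\lambda}.
\]
Since $p+b(0)=p-p_0\ge0$, (R) shows that $\beta$ is nonnegative, nonincreasing and convex.

For almost every $y>0$, we have $\Pi_u(y)-\Pi_{\hat u}(y)=\int_V(p\,\partial_1\delta-I)f\,dv$. Integrate by parts and drop the nonpositive term at $\vl$. This gives
\begin{equation}\label{eq:loss}
\Pi_u(y)-\Pi_{\hat u}(y)\;\le\;pf(\vh)\beta(y)-\int_VK\,dv,\qquad K:=If+p\,\delta f'.
\end{equation}
Here $K\ge\delta\,(f+pf')\ge0$.

If $p=p_0$, the convex function $p+b$ vanishes at zero, so $\beta\equiv0$. The right side of \eqref{eq:loss} is then nonpositive, as required.

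\medskip
\noindent{\bf Step 4: The boundary term.}
It remains to treat the case $p=p^*\in(\vl,\vh)$, in which $ph(p)=1$. Fix $y>0$ as in \eqref{eq:loss}. For $v\in(p,\vh)$, let $z=(v,y)$ and $s_v:=(\vh-p)/(v-p)>1$. The ray from $z_0$ through $z$ reaches the right edge at $s=s_v$. So $d_z(s)=\beta(sy)$ for $s\ge s_v$.

Let $\ell_v$ be the right tangent line to $\beta$ at $s_vy$. Then $s\mapsto\ell_v(sy)$ is the right tangent line to $d_z$ at $s_v$. Convexity of $d_z$ gives
\[
e:=\delta(z)-\ell_v(y)\ge0,\qquad d_z'(1)\le\ell_v(y)-\ell_v(0).
\]
Thus $I(z)\ge e+\ell_v(0)$. Since $e\,(f+pf')\ge0$, we obtain $K\ge\ell_v(0)f+p\,\ell_v(y)f'$. By \eqref{eq:loss}, it suffices to prove
\begin{equation}\label{eq:edge}
\int_p^{\vh}\big[\ell_v(0)f(v)+p\,\ell_v(y)f'(v)\big]\,dv\;\ge\;pf(\vh)\beta(y).
\end{equation}

Both sides are linear in $\beta$. A continuous, nonnegative, nonincreasing convex function on $[0,\infty)$ is a nonnegative mixture of the hinges $\eta\mapsto(1-\eta/c)_+$ with $c\in(0,\infty]$. So we may take $\beta$ to be one such hinge.

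If $c\le y$, both sides of \eqref{eq:edge} vanish. If $c>y$, put $v_c:=p+(\vh-p)y/c$. Then $\ell_v(\eta)=1-\eta/c$ for $v>v_c$, and $\ell_v\equiv0$ for $v\le v_c$. The left side of \eqref{eq:edge} minus the right side equals
\[
\Fb(v_c)-p\Big(1-\frac yc\Big)f(v_c)=\Fb(v_c)\left[1-\frac{(\vh-v_c)\,h(v_c)}{(\vh-p)\,h(p)}\right].
\]
This is nonnegative by (F2). Hence $\Pi_{\hat u}\ge\Pi_u$ almost everywhere, and so everywhere on $(0,\infty)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:waste}}\label{app:waste}

\noindent{\bf Step 1: The distributions.}
Let $k=20$ and $V=[0,n]$, with
\[
\Fb(v)=\frac{n-v}{n(1+v)},\qquad f(v)=\frac{n+1}{n(1+v)^2}.
\]
The virtual value is $(v^2+2v-n)/(n+1)$. It is strictly increasing, and $p^*=\sqrt{n+1}-1$. Also $R<1$. Since $vf'/f>-2$, the function $R$ is strictly concave.

For $\varepsilon>0$, let $\yl=-\varepsilon\sinh(20/\varepsilon)$ and $\yh=20$. Give $y$ the density
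\[
g(y)=\frac1{40}\ \text{ on }[0,20],\qquad g(y)=\frac1{40\sqrt{1+y^2/\varepsilon^2}}\ \text{ on }[\yl,0].
\]
This density is continuously differentiable, and $G(0)=1/2$. Since $yg'/g>-1$, we have $3+vf'/f+yg'/g>0$ everywhere. This proves (i) and (ii).

The functionals $J$ and $J_0$ do not depend on $\varepsilon$. For each fixed $T>0$, $G(-T)\to1/2$ as $\varepsilon\to0$.

Integration by parts, as in \eqref{eq:mu}, shows that revenue is continuous in $u$ under uniform convergence on the type space. The lowest type's utility can be normalized to zero. So optimal mechanisms exist by the Arzel\`a--Ascoli theorem. In the same way, $J_0$ attains its maximum $J^*$ over $\U$ at a function with $u(0,0)=0$.

\medskip
\noindent{\bf Step 2: Mechanisms without waste earn at most $J^*$.}
If a mechanism has no waste, then $\partial_2u=0$ almost everywhere on $V\times[\yl,0]$. So $u(\cdot,y)=u(\cdot,0)$ on $V$ for all $y\in[\yl,0]$. Its revenue is then at most $J_0(u)\le J^*$.

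\medskip
\noindent{\bf Step 3: For large $n$, every maximizer of $J_0$ has $u(p^*,0)>0$.}
Suppose $u\in\U$ has $u(p^*,0)=0$. Put $\alpha:=u(\cdot,0)$ and $D:=u-\alpha$. Then $0\le D\le20$ on $X_+$, and
\[
J_0(u)=\rho(\alpha)+\frac1{40}\int_{X_+}(y\,\partial_2D-D)f\,dv\,dy+\frac1{40}\int_{X_+}v\,\partial_1D\,f\,dv\,dy.
\]
The first term is less than $1$ by \eqref{eq:random}. For each $v$,
\[
\int_0^{20}(y\,\partial_2D-D)\,dy=\int_0^{20}(2y-20)\,\partial_2D\,dy\le100,
\]
so the second term is at most $5/2$.

For the third term, let $c:=p^*/2$, and take $n$ large enough that $c\ge1$. For $v\le c$ we have $\alpha(v)=0$, and convexity gives $\partial_1D\le u(p^*,y)/c\le20/c$. Moreover $\int_0^cvf\,dv\le2\ln(1+c)$. On $[c,n]$ the function $vf$ is nonincreasing, so integration by parts gives
\[
\int_c^nvf\,\partial_1D\,dv\le20\,cf(c)\le40/c.
\]
The third term is thus at most $20\,(1+\ln(1+c))/c$. We conclude that $J_0(u)\le7/2+o(1)$ as $n\to\infty$, uniformly over such $u$.

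Now consider the menu consisting of the default, $((0,1),10)$ and $((1,1),11)$. Its utility has $\Pi_u(y)=11\Fb(11-y)$ for $0<y<10$, and $\Pi_u(y)=10+R(1)$ for $y>10$. Also $\rho(u(\cdot,0))=R(11)$. As $n\to\infty$, its value of $J_0$ converges to
\[
\frac{11}{24}+\frac{11\ln6+105}{40}>3.57.
\]
This proves the claim. Fix such an $n$.

\medskip
\noindent{\bf Step 4: A mechanism that earns more than $J^*$.}
Let $u$ maximize $J_0$, with $u(0,0)=0$. By \eqref{eq:random}, $u(v,0)=\E(v-\xi)_+$ on $V$. By Step 3, $\xi<p^*$ with positive probability. Define
\[
w(v):=\E\big(v-\max\{\xi,p^*\}\big)_+.
\]
Then $w\le u(\cdot,0)$ on $V$ and $\rho(w)>\rho(u(\cdot,0))$. So $J(u,w)>J^*$. Choose $\eta\in(0,1)$ with $(1-\eta)J(u,w)>J^*$, and consider a mechanism with utility
\[
u_\eta(v,y):=\max\big\{(1-\eta)\,w(v),\ (1-\eta)\,u(v,y)+\eta y\big\}\in\U.
\]
For $y>0$, the second expression is the larger on $V$, and conditional revenue is $(1-\eta)\Pi_u(y)$ for almost every $y$. For $y<-n/\eta$, the second expression is negative on $V$, because $u(v,y)\le n$ there. Conditional revenue is then $(1-\eta)\rho(w)$. Every other type pays a gross price of at least $-u_\eta(0,0)=0$, by convexity. Total revenue is therefore at least
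\[
(1-\eta)\left[\int_{y>0}\Pi_u\,dG+G(-n/\eta)\,\rho(w)\right].
\]
As $\varepsilon\to0$, this converges to $(1-\eta)J(u,w)>J^*$. For small $\varepsilon$ the optimal revenue thus exceeds $J^*$. By Step 2, every optimal mechanism has positive waste. \hfill$\blacksquare$

\end{document}
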